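# Global Convergence and Its Failure in Residual Networks of Unbounded Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the branches of a residual network are scaled by the inverse of its depth, its blocks keep learning features as the width and depth grow. Whether gradient flow minimizes the training loss in this regime has been an open question. Existing guarantees for the noiseless dynamics assume that the weights converge or that the initial loss is already small.

We first show that the answer is negative in general. With Gaussian weights and a readout initialized at zero, the infinite-depth limit fails to fit three realizable data points, at every width. We then give a positive answer for smoothed ReLU networks with nearly orthonormal inputs and generic labels. From every bounded initialization that meets a mild nondegeneracy condition, the loss decays exponentially at a rate independent of width and depth. No convergence assumption, noise, small loss or convexity is needed. The network is invertible at every finite training time, and an argument based on Hardy's inequality shows that its weights cannot grow fast enough to lose this property in the limit.

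## 1 Introduction

Suitable scalings let large neural networks change their features substantially during training. The main examples are the mean field scaling of two-layer networks (Mei et al., 2018; Chizat & Bach, 2018) and the maximal update parametrization, or μP, of deeper ones (Yang & Hu, 2021). For a residual network with $L$ blocks, multiplying each branch by $1/L$ extends this behavior to arbitrary depth (Lu et al., 2020; Dey et al., 2025; Chizat, 2025).

Optimization in this regime is poorly understood. A very deep residual network is an invertible map, so its backward signal cannot vanish at finite weights. This observation underlies both conditional guarantees (Lu et al., 2020; Ding et al., 2022) and local ones (Barboni et al., 2024; Marion et al., 2024). However, at weights of size $R$ it bounds the gradient from below only by a factor $e^{-KR^2}$. A trajectory could therefore drift to infinity while its loss stalls at a positive value.

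We study whether this happens. Section 2 introduces the model, and the results come in two steps.

**Step 1 (Theorem 1 in Section 3).** Width does not prevent stalling. If the readout starts at zero, then as $L\to\infty$ a network of any width behaves like one whose residual stream has only the dimension of the input. This gives a counterexample to global convergence of the infinite-depth limit (Corollary 2).

**Step 2 (Theorem 3 in Section 4).** For smoothed ReLU activations, nearly orthonormal inputs and generic labels, stalling is impossible. If the loss approached a positive level with excess $\varepsilon$, the weights would obey $R^2=o(\log(1/\varepsilon))$. This is just enough to overcome the factor $e^{-KR^2}$. The argument is deterministic and holds at all widths. It also covers reversible residual networks of any fixed depth.

In particular, gradient flow from Gaussian initialization fits such data in a time independent of the size of the network (Corollary 4). All proofs are in the appendices.

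**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $[m]=\{1,\dots,m\}$. The constant $K$ may differ between occurrences, and each proof specifies what it depends on.

## 2 Residual networks and their training dynamics

### 2.1 Residual network

On input $x\in\mathbb R^d$, the network computes
$$
z_0=Hx,\qquad z_l=z_{l-1}+\frac1L\,Q_lU_l\,\sigma_M(V_lP_lz_{l-1}),\qquad f(x;\theta)=\langle a,z_L\rangle. \tag{1}
$$
The weights $\theta$ consist of the embedding $H\in\mathbb R^{D\times d}$, the readout $a\in\mathbb R^D$, and the matrices $U_l\in\mathbb R^{D\times M}$, $V_l\in\mathbb R^{M\times D}$ for $l\in[L]$. The activation $\sigma\in C^2(\mathbb R)$ acts through $\sigma_M(u)_j=M^{-1/2}\sigma(M^{1/2}u_j)$.

The matrices $P_l,Q_l$ are fixed orthogonal projections. The network is *standard* if $P_l=Q_l=I$ for all $l$. It is *reversible* if $P_lQ_l=0$ for all $l$, so that each block reads one part of the stream and writes to another (Gomez et al., 2017).

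*Gaussian initialization* means that $D=M=n$ and the entries of $H,U_l,V_l$ are i.i.d. $\mathsf N(0,1/n)$. The readout is either drawn independently in the same way or set to zero.

### 2.2 Gradient flow

Given inputs $x_1,\dots,x_m$ and nonnegative losses $\ell_i\in C^2(\mathbb R)$, put
$$
f_i=f(x_i;\theta),\qquad \mathscr L=\sum_{i=1}^m\ell_i(f_i),\qquad r_i=\ell_i'(f_i).
$$
All weights follow the gradient flow of $\mathscr L$ for the norm
$$
|\theta|^2=\|H\|_F^2+|a|^2+\frac1L\sum_{l=1}^L\big(\|U_l\|_F^2+\|V_l\|_F^2\big).
$$
With Gaussian initialization, this is μP with branch multiplier $1/L$, written so that hidden vectors have norm of order one.

Let $z_{i,l}$ be the forward pass on $x_i$, and let $\Sigma_{i,l}$ be the diagonal Jacobian of $\sigma_M$ at $V_lP_lz_{i,l-1}$. The backward pass is
$$
p_{i,L}=a,\qquad p_{i,l-1}=J_{i,l}^\top p_{i,l},\qquad J_{i,l}=I+\frac1L\,Q_lU_l\Sigma_{i,l}V_lP_l,
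$$
and the flow reads
$$
\begin{aligned}
\dot H&=-\sum_i r_i\,p_{i,0}x_i^\top, &
\dot U_l&=-\sum_i r_i\,Q_lp_{i,l}\,\sigma_M(V_lP_lz_{i,l-1})^\top,\\
\dot a&=-\sum_i r_i\,z_{i,L}, &
\dot V_l&=-\sum_i r_i\,\Sigma_{i,l}U_l^\top Q_lp_{i,l}\,(P_lz_{i,l-1})^\top .
\end{aligned}\tag{2}
$$
Write $g=|\dot\theta|$ for its speed. Then
$$
\dot{\mathscr L}=-g^2,\qquad \int_0^t g\le\sqrt{t\,\mathscr L(0)}. \tag{3}
$$
The vector field is locally Lipschitz, so (3) gives a unique solution for all $t\ge0$.

## 3 Failure of global convergence

### 3.1 The narrow network and the coupling

Consider a standard network with Gaussian initialization and $a(0)=0$. Let $E$ be the range of $H(0)$, so that $\dim E\le d$, and let $\Pi$ be the orthogonal projection onto $E$.

The *narrow network* $\tilde\theta(t)$ is the solution of (2) started from
$$
\tilde H(0)=H(0),\qquad \tilde a(0)=0,\qquad \tilde U_l(0)=\Pi U_l(0),\qquad \tilde V_l(0)=V_l(0)\Pi .
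$$
On the subspace of weights satisfying $H=\Pi H$, $a=\Pi a$, $U_l=\Pi U_l$ and $V_l=V_l\Pi$, both passes take values in $E$. By (2) this subspace is invariant. Thus the residual stream of the narrow network stays in $E$ throughout training.

### 3.2 Main result: approximation by the narrow network

**Theorem 1.** *In the setting of Section 3.1, let $\ell_i(s)=\frac12(s-y_i)^2$ and suppose that $\sigma'$ and $\sigma''$ are bounded. Fix the data, the width $n$ and a time $T$. Then, as $L\to\infty$,*
$$
\max_{i\in[m]}\big|f(x_i;\theta(T))-f(x_i;\tilde\theta(T))\big|\to0\quad\text{in probability.}
$$

When $d=1$, the narrow network moves points along a line and cannot change their order.

**Corollary 2.** *In the same setting, take $d=1$, inputs $(-1,1,2)$ and labels $(1,-1,1)$. For every $n$, $T$ and $\delta>0$,*
$$
\lim_{L\to\infty}\mathbb P\big(\mathscr L(T)\ge1-\delta\big)=1 .
$$
*Yet if $\sigma$ is a softplus and $n\ge3$, zero loss is attained at every depth by weights bounded independently of $L$.*

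The same proof gives a positive lower bound for any one-dimensional data set with non-monotone labels. The corollary concerns the limit $L\to\infty$ at fixed time. A finite network may escape later, but not within a time independent of its depth.

## 4 Convergence to global optima

### 4.1 Losses, inputs and initialization

**Assumption 1 (Losses).**

1. Each $\ell_i$ tends to infinity at $\pm\infty$ and has exactly one critical point $y_i$, at which $\ell_i(y_i)=0<\ell_i''(y_i)$.
2. The *levels* $\lambda_S=\sum_{i\in S}\ell_i(0)$, for $S\subseteq[m]$, are distinct.

The losses need not be convex. For the squared loss, the second condition holds for Lebesgue-almost every label vector. For labels $\pm1$, it holds for almost every choice of positive sample weights. We write $\Lambda=\lambda_{[m]}$ for the loss of the zero predictor.

**Assumption 2 (with parameters $B\ge2$ and $\tau\le1/2$).**

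1. *Activation:* $|\sigma'(s)|\le B$ and $|\sigma(s)-s\sigma'(s)|\le\tau$ for all $s$.
2. *Inputs:* the Gram matrix $G=(\langle x_i,x_j\rangle)_{i,j}$ satisfies $\|G-I\|\le\tau$.
3. *Initialization:* at time zero, $|a|$, $|Hx_i|$, $\|U_l\|$ and $\|V_l\|$ are at most $B$. In addition, either
   - (a) $\mathscr L(0)\le\Lambda-1/B$, or
   - (b) the prediction vector satisfies $|f|\le\tau$, and $\big|\sum_i\ell_i'(0)z_{i,L}\big|\ge1/B$.

The first condition covers the usual smoothings of ReLU at scale $\tau$ or smaller, such as $\tau\log(1+e^{s/\tau})$ and the rescaled GELU and SiLU. The second covers one-hot inputs, independent uniform points on a sphere of large dimension (with high probability), and linearly independent inputs after whitening.

The third condition asks that the network either improves on the zero predictor or starts near it with a nonzero gradient. Some such condition is necessary, since $\theta=0$ is stationary.

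### 4.2 Main result: global convergence

**Theorem 3.** *Fix losses satisfying Assumption 1 and a number $B\ge2$. There are positive constants $\tau,L_0,C,c$, depending only on these, with the following property.*

*Let the network be standard with $L\ge L_0$, or reversible with any $L\ge1$. Let $d,D,M$ be arbitrary. Under Assumption 2,*
$$
\mathscr L(t)\le Ce^{-ct}\quad\text{for all }t\ge0,\qquad\text{and}\qquad\int_0^\infty|\dot\theta(t)|\,dt\le C .
$$
*In particular, $\theta(t)$ converges to a global minimizer.*

The labels may be arbitrarily large compared with the initialization, so the theorem includes trajectories that travel far from their starting point. The bounds do not deteriorate as the smoothing scale decreases. They therefore also hold for any ReLU trajectory obtained as a limit of smoothed flows.

**Corollary 4.** *Fix losses satisfying Assumption 1 and a bound on $|\sigma'|$. There are positive constants $\tau,L_0,C,c$, depending only on these, such that the following holds. Consider either architecture of Theorem 3, with Gaussian initialization of width $n$ and either choice of readout. Under Assumptions 2.1 and 2.2, the conclusions of Theorem 3 hold with probability at least $1-C/n-2Le^{-n/2}$.*

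### 4.3 High-level idea of the proof

For this discussion, take $\tau=0$ and let $R(t)=B+\int_0^t g$. Invertibility of the blocks gives $g\ge e^{-KR^2}|r|$. By (3) we only know that $R^2=O(t)$, which is far too weak. We need $R^2=o(\log t)$.

Homogeneity and orthogonality give one identity for each sample:
$$
\frac{d}{dt}|Hx_i|^2=-2r_if_i. \tag{4}
$$
Its first consequence is $|r_if_i|\le KRg$. The flow can thus be slow only when every prediction is close to either its label or zero. If $S$ is the set of samples with predictions near zero, the loss is close to $\lambda_S$. Since the levels are distinct, the value of the loss identifies $S$.

The second consequence is the main one. Suppose that the loss decreases towards $\lambda_S>0$. To first order, the excess $\varepsilon=\mathscr L-\lambda_S$ equals $\sum_{i\in S}r_if_i$. By (4), this is the rate of decrease of the nonnegative quantity $\frac12\sum_{i\in S}|Hx_i|^2$. After controlling the second-order terms, we obtain $\int\varepsilon\,dt<\infty$.

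Now use $k=\log(1/\varepsilon)$ as the clock. Since $\dot\varepsilon=-g^2$ and $\dot R=g$,
$$
\int\varepsilon\,dt=\int\Big(\frac{dR}{dk}\Big)^2dk .
$$
A function with square-integrable derivative grows as $o(\sqrt k)$. Hence $R^2=o(\log(1/\varepsilon))$ and $g\ge\varepsilon^{o(1)}$, so the loss crosses $\lambda_S$ in finite time. Hardy's inequality makes this argument uniform over networks. That uniformity then lets us absorb a small positive $\tau$ and a large finite depth.

## 5 Discussion

For mean field residual networks, Lu et al. (2020) and Ding et al. (2022) obtain global optimality under hypotheses on the limit of training. Cont et al. (2022), Marion et al. (2024) and Barboni et al. (2024) prove convergence when the initial loss is small relative to the conditioning of the network. The first of these also uses nearly orthogonal inputs. Herty & Liu (2026) state the gap between local and global guarantees as an open problem for deep transformers. Our exponential lower bound on the gradient is of the kind used in this literature. The new element is the bound on the growth of the weights, which removes the need for a small initial loss.

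For fully connected networks under μP, Chen et al. (2025) show that features remain linearly independent at each step, and deduce optimality if the weights stop changing at a finite time. The reversible case of Corollary 4 needs no assumption on the trajectory and has trained Gaussian hidden matrices at any fixed depth. Boursier et al. (2022) and Dana et al. (2025) treat orthogonal and weakly correlated inputs for two-layer ReLU networks.

Several ingredients are known. Identity (4) is a per-sample form of the Euler identity behind balancedness (Du et al., 2018). Comparing the loss with that of the zero predictor to keep the readout nonzero is a device used by Pham & Nguyen (2021). Theorem 1 rests on the averaging of random weights across depth studied by Chizat (2025). The ordering obstruction is due to Dupont et al. (2019), who add dimensions to overcome it. Corollary 2 shows that training may leave those dimensions unused. Bartlett et al. (2018) found a related failure for linear networks initialized at the identity.

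Our positive result has clear limits. It requires a scalar output, nearly orthonormal inputs and distinct levels. Its constants come from iterating an exponential up to $2^{m+1}$ times, so they establish independence of network size but not practical rates. We do not know whether the distinctness condition can be removed, or whether a nonzero Gaussian readout restores global convergence on general data.

## A Notational preliminaries and a priori estimates

Write $h_i=Hx_i$ and $\rho_l=\max\{\|U_l\|,\|V_l\|\}$. When $|\sigma'|\le B$, put $\beta_l=B\rho_l^2/L$, so that $\|J_{i,l}-I\|\le\beta_l$.

**Lemma 5.** *Suppose that $|\sigma(0)|$, $|\sigma'|$ and all $|x_i|$ are at most $B$, where $B\ge1$. Let $R_0\ge1$ bound the initial values of $|a|$, $|h_i|$ and $(L^{-1}\sum_l\rho_l^2)^{1/2}$. Put $R(t)=R_0+\int_0^tg$. Then, with $K$ depending only on $B$ and $m$,*
$$
|a|\le R,\qquad |h_i|\le BR,\qquad \frac1L\sum_l\rho_l^2\le R^2, \tag{5}
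$$
$$
|z_{i,l}|,\ |p_{i,l}|\le e^{KR^2},\qquad |\dot z_{i,L}|\le e^{KR^2}g, \tag{6}
$$
$$
1+\rho_l(t)\le(1+\rho_l(0))\exp\Big(\int_0^te^{KR^2}|r|\Big). \tag{7}
$$

*Proof.* The bounds (5) follow from $|\theta(t)-\theta(0)|\le R-R_0$ and Minkowski's inequality. They imply $\prod_l(1+\beta_l)\le e^{BR^2}$.

Since $|\sigma_M(u)|\le B(1+|u|)$, we have
$$
|z_{i,l}|\le(1+\beta_l)|z_{i,l-1}|+B\rho_l/L,\qquad |p_{i,l-1}|\le(1+\beta_l)|p_{i,l}|.
$$
These give the first part of (6). Differentiating (1) in time gives
$$
|\dot z_{i,l}|\le(1+\beta_l)|\dot z_{i,l-1}|+\frac{e^{KR^2}}L(1+\rho_l)\big(\|\dot U_l\|_F+\|\dot V_l\|_F\big).
$$
The second part follows from the Cauchy–Schwarz inequality and $|\dot h_i|\le Bg$.

Finally, (2) and (6) give $\|\dot U_l\|,\|\dot V_l\|\le e^{KR^2}|r|(1+\rho_l)$. Gronwall's lemma yields (7). ∎

## B Failure of global convergence: proofs for Section 3

### B.1 Proof of Theorem 1

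We condition on $H(0)$. Here $K$ may depend on $H(0)$, $n$, $T$, $\sigma$ and the data, but not on $L$. Tildes denote quantities of the narrow network.

**Step 1: A good event.** Put $w_l=1+\rho_l(0)$ and $\tilde w_l=1+\tilde\rho_l(0)\le w_l$. By the law of large numbers and Theorem 9, there is a constant $K_0$ such that
$$
\mathcal A=\Big\{\frac1L\sum_lw_l^4\le K_0,\quad\max_lw_l\le K_0\sqrt{\log L}\Big\}
$$
has probability tending to one.

Both flows start with loss $|y|^2/2$. On $\mathcal A$, (3) and Lemma 5 show that throughout $[0,T]$ their forward passes, backward passes and residuals are bounded by $K$. They also give $\rho_l\le Kw_l$ and $\tilde\rho_l\le K\tilde w_l$. For the narrow network, these bounds hold on the larger event
$$
\tilde{\mathcal A}=\Big\{\frac1L\sum_l\tilde w_l^4\le K_0\Big\}.
$$

**Step 2: The discarded weights average out.** Let
$$
U_l^\perp=(I-\Pi)U_l(0),\qquad V_l^\perp=V_l(0)(I-\Pi).
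$$
These matrices are centered, independent of each other, and independent of the narrow network. Define
$$
\xi(t)=\sum_i\max_{k}\Big|\frac1L\sum_{l\le k}U_l^\perp\sigma_M(\tilde V_l\tilde z_{i,l-1})\Big|
+\sum_i\max_k\Big|\frac1L\sum_{l\ge k}(V_l^\perp)^\top\tilde\Sigma_{i,l}\tilde U_l^\top\tilde p_{i,l}\Big| .
$$
Condition on the narrow network. The terms of each sum over $l$ are then independent and centered, and on $\tilde{\mathcal A}$ their second moments are at most $K\tilde w_l^2$. Doob's maximal inequality gives
$$
\mathbb E\big[\xi(t)^2\,\mathbb I_{\tilde{\mathcal A}}\big]\le K/L\qquad\text{for every }t\le T. \tag{8}
$$

**Step 3: Comparing the passes.** Let $\bar\theta(t)$ be $\tilde\theta(t)$ with the constant matrices $U_l^\perp,V_l^\perp$ added back. Thus $\bar\theta(0)=\theta(0)$. Since the narrow passes lie in $E$,
$$
\bar V_l\tilde z_{i,l-1}=\tilde V_l\tilde z_{i,l-1},\qquad \bar U_l^\top\tilde p_{i,l}=\tilde U_l^\top\tilde p_{i,l}. \tag{9}
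$$
Hence $\tilde z$ and $\tilde p$ satisfy the forward and backward recursions with weights $\bar\theta$, up to errors whose partial sums are bounded by $\xi$.

Put $\Delta=|\theta-\bar\theta|$ and $d_l=\|U_l-\bar U_l\|_F+\|V_l-\bar V_l\|_F$. On $\mathcal A$, omitting the sample index,
$$
\begin{aligned}
|U_l\sigma_M(V_lz_{l-1})-\bar U_l\sigma_M(\bar V_l\tilde z_{l-1})|&\le Kw_ld_l+Kw_l^2|z_{l-1}-\tilde z_{l-1}|,\\
\|\Sigma_l-\tilde\Sigma_l\|&\le Kd_l+Kw_l|z_{l-1}-\tilde z_{l-1}|,\\
|V_l^\top\Sigma_lU_l^\top p_l-\bar V_l^\top\tilde\Sigma_l\bar U_l^\top\tilde p_l|&\le Kw_l^2\big(d_l+|p_l-\tilde p_l|\big)+Kw_l^3|z_{l-1}-\tilde z_{l-1}| .
\end{aligned}
$$
By Cauchy–Schwarz, $L^{-1}\sum_lw_l^2d_l\le K\Delta$. The discrete Gronwall lemma, applied first forward and then backward in $l$, gives
$$
\max_{i,l}\big(|z_{i,l}-\tilde z_{i,l}|+|p_{i,l}-\tilde p_{i,l}|\big)+|f-\tilde f|\le K(\Delta+\xi). \tag{10}
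$$

**Step 4: Comparing the flows.** By (9), the velocity of $\bar\theta$ is given by (2) with weights $\bar\theta$ and with $\tilde z,\tilde p,\tilde r$ in place of $z,p,r$.

By (10), the velocities of $(H,a)$ and $(\bar H,\bar a)$ differ by at most $K(\Delta+\xi)$. The velocities of block $l$ differ by at most $Kw_ld_l+Kw_l^2(\Delta+\xi)$. Taking the root mean square over $l$, we obtain on $\mathcal A$
$$
\Delta(t)\le K\int_0^t\big(\sqrt{\log L}\;\Delta+\xi\big).
$$
Gronwall's lemma, (8) and (10) now yield
$$
\mathbb E\big[|f(T)-\tilde f(T)|\,\mathbb I_{\mathcal A}\big]\le Ke^{K\sqrt{\log L}}L^{-1/2}\to0 .
$$
This proves convergence in probability conditionally on $H(0)$. Bounded convergence removes the conditioning. ∎

### B.2 Proof of Corollary 2

Here $E$ is almost surely a line. On $\mathcal A$, each block of the narrow network acts on $E$ as the identity plus a map with Lipschitz constant at most $K(\log L)/L$. For large $L$ each block is therefore increasing, and $x\mapsto f(x;\tilde\theta(T))$ is monotone.

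It follows that $\tilde f_1\le\tilde f_2$ or $\tilde f_3\le\tilde f_2$. In either case two residuals differ by at least $2$, so the narrow loss is at least $1$. Theorem 1 gives the first claim.

For a softplus, the functions $v\mapsto\sigma(-v)$, $\sigma(v)$ and $\sigma(2v)$ are linearly independent. Indeed, suppose that a combination with coefficients $c_1,c_2,c_3$ vanishes. Letting $v\to-\infty$ gives $c_1=0$. Letting $v\to\infty$ gives $c_2+2c_3=0$, and $v=0$ gives $c_2+c_3=0$.

Consequently some function $x\mapsto\sum_{j=1}^3u_j\sigma(v_jx)$ fits the labels. Take $H=e_1$ and $a=e_2$. Let every block compute this function of the first coordinate and write it to the second. The resulting network has zero loss. ∎

## C Global convergence: proofs for Section 4

The set $\mathcal C=\{f\in\mathbb R^m:\sum_i\ell_i(f_i)\le\Lambda+1\}$ is compact. By Assumption 1, on this set
$$
K^{-1}|f_i-y_i|\le|r_i|\le K|f_i-y_i|,\qquad \ell_i(f_i)\le K|f_i-y_i|^2. \tag{11}
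$$
Distinctness of the levels also implies $y_i\ne0$ for all $i$.

For $S\subseteq[m]$, define $f^S_i=0$ for $i\in S$ and $f^S_i=y_i$ otherwise. The loss at $f^S$ is $\lambda_S$.

### C.1 A bound on the length of the trajectory

**Lemma 6.** *Let $f\in\mathcal C$, and let $\lambda_S$ be a level nearest to its loss $\mathscr L$. Then, with $K$ depending only on the losses,*
$$
|f-f^S|+|\mathscr L-\lambda_S|\le K\max_i|r_if_i| .
$$

*Proof.* Put $q=\max_i|r_if_i|$. One of $|f_i|$ and $|f_i-y_i|$ is at least $|y_i|/2$. By (11), the other is at most $Kq$. Thus some $S'$ satisfies
$$
|f-f^{S'}|+|\mathscr L-\lambda_{S'}|\le Kq.
$$
If this bound is less than half the smallest gap between levels, then $S'=S$. Otherwise $q$ is bounded below, and the claim follows from compactness of $\mathcal C$. ∎

The next lemma is the core of the proof. It does not refer to the architecture.

**Lemma 7 (Length bound).** *Under Assumption 1, let $f:[0,T]\to\mathbb R^m$ be a $C^1$ curve whose loss satisfies $\mathscr L(0)\le\Lambda$ and $\dot{\mathscr L}=-g^2$, with $g\ge0$. Let $R(t)=R_0+\int_0^tg$, where $R_0\ge1$.*

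*Suppose that there are $C^1$ functions $N_1,\dots,N_m$ and a constant $A$ such that, on $[0,T]$,*
$$
g\ge e^{-AR^2}|r|,\qquad |r_if_i|\le ARg,\qquad 0\le N_i\le AR^2, \tag{12}
$$
*and*
$$
\int_0^T|\dot N_i+2r_if_i|\,dt\le1. \tag{13}
$$
*Then $R(T)\le R_*$, where $R_*$ depends only on $A$, $R_0$ and the losses.*

*Proof.* Constants depend only on $A$ and the losses. Once the loss vanishes, $g=0$ and $R$ stays constant. By continuity we may therefore assume $\mathscr L>0$ on $[0,T]$. Then $g>0$ by (12), so the loss is strictly decreasing.

Divide $[0,T]$ into at most $2^{m+1}$ intervals, on each of which one level $\lambda_S$ is nearest to the loss and $\mathscr L-\lambda_S$ has one sign. Fix such an interval, with initial time $s$, and put $R_s=R(s)$. We show that throughout the interval,
$$
R\le e^{KR_s^2}. \tag{14}
$$
Iterating (14) proves the lemma.

Write $\varepsilon=|\mathscr L-\lambda_S|\le\Lambda$. Lemma 6 and (12) give
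$$
|f-f^S|+\varepsilon\le KRg. \tag{15}
$$

**Step 1: The level zero.** If $S=\emptyset$, then (11) and (15) give $\sqrt{\mathscr L}\le KRg$. Hence
$$
\frac d{dt}\log R=\frac gR\le\frac{Kg^2}{\sqrt{\mathscr L}}=-2K\frac d{dt}\sqrt{\mathscr L}.
$$
Thus $R\le KR_s$, which implies (14).

From now on, let $S\neq\emptyset$. The loss is then at least half the smallest positive level, so (11) bounds $|r|$ from below. By (12), $g\ge e^{-K_1R^2}$ for a fixed constant $K_1$. Define
$$
\eta(R)=\tfrac12e^{-K_1(R+1)^2}.
$$
Since $\dot R=-\dot{\mathscr L}/g$, we have the following property within the interval.

> $(\ast)$ Starting from a time at which $R=R_1$, we have $R\le R_1+1$ for as long as the loss has decreased by at most $\eta(R_1)$.

Indeed, reaching $R_1+1$ requires a decrease of at least $2\eta(R_1)$.

**Step 2: Leaving a positive level.** Suppose that $\mathscr L\le\lambda_S$, so that $\dot\varepsilon=g^2$. By $(\ast)$, we have $R\le R_s+1$ while $\varepsilon\le\eta(R_s)$. Afterwards, (15) gives
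$$
\frac d{dt}\log R\le\frac{Kg^2}{\varepsilon}=K\frac d{dt}\log\varepsilon .
$$
Therefore $R\le(R_s+1)\big(1+\Lambda/\eta(R_s)\big)^K$, which implies (14).

**Step 3: Approaching a positive level.** Suppose that $\mathscr L\ge\lambda_S$, so that $\dot\varepsilon=-g^2$. For $i\in S$, Taylor's theorem gives $\ell_i(f_i)-\ell_i(0)\le r_if_i+Kf_i^2$. For $i\notin S$, we use (11). Together with (15), these yield
$$
\varepsilon\le\sum_{i\in S}r_if_i+K|f-f^S|^2\le\sum_{i\in S}r_if_i+KR^2g^2 .
$$
By (13) and the nonnegativity of $N_i$, we have $2\int_s^tr_if_i\le N_i(s)+1$. Hence
$$
\int_s^t\varepsilon\le KR_s^2+K\int_s^tR^2g^2. \tag{16}
$$

While $\varepsilon>0$, change variables to $k=1+\log(\Lambda/\varepsilon)$. This variable increases from some $k_0\ge1$. Regard $R$ as a function of $k$, extended by the constant $R_s$ on $[0,k_0]$. For $k>k_0$ we have $\dot k=g^2/\varepsilon$ and $R'(k)=\varepsilon/g$. Therefore
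$$
\mathcal E(k):=\int_0^kR'(u)^2\,du=\int_s^t\varepsilon,\qquad R(k)\le R_s+\sqrt{k\,\mathcal E(k)}. \tag{17}
$$
Since $g^2dt=\Lambda e^{1-k}dk$, inequality (16) gives
$$
\mathcal E(k)\le KR_s^2+K\int_0^k\big(R_s^2+u\,\mathcal E(u)\big)e^{-u}\,du .
$$
The function $ue^{-u}$ is integrable, so Gronwall's lemma gives
$$
\mathcal E(k)\le KR_s^2. \tag{18}
$$

**Step 4: Reaching the level.** We continue in the setting of Step 3. Let $t_1$ be the first time in the interval at which $\varepsilon\le\eta(R)$, or its endpoint if there is no such time. After $t_1$, property $(\ast)$ allows $R$ to increase by at most one within the interval. It thus suffices to bound $R$ before $t_1$, and we may assume $t_1>s$.

Before $t_1$ we have $\varepsilon>\eta(R)$, which implies
$$
k\le K_2R(k)^2
$$
for a fixed constant $K_2$. In particular $k_0\le K_2R_s^2$. Put $k_1=4K_2R_s^2$, and consider any $k\ge k_1$ reached before $t_1$. For $u\in[k_1,k]$,
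$$
R(u)-R_s\ge\sqrt{u/K_2}-R_s\ge\tfrac12\sqrt{u/K_2}.
$$
Hardy's inequality (Theorem 8) and (18) give
$$
\frac1{4K_2}\log\frac k{k_1}\le\int_0^k\frac{(R(u)-R_s)^2}{u^2}\,du\le4\,\mathcal E(k)\le KR_s^2 .
$$
Thus $k\le e^{KR_s^2}$ at all times before $t_1$. Substituting this and (18) into (17) proves (14). ∎

### C.2 Proof of Theorem 3

Constants depend only on $B$ and the losses. Since $\tau\le1/2$ and $B\ge2$, Lemma 5 applies with $R_0=B$.

**Step 1: Reduction to case (a).** Suppose that case (b) of Assumption 2.3 holds. For small $\tau$,
$$
\mathscr L(0)\le\Lambda+K\tau\le\Lambda+1,\qquad |\dot a(0)|\ge1/B-K\tau .
$$
While $R\le B+1$, Lemma 5 gives $|\dot f|\le Kg$ and $\big|\frac d{dt}\sum_ir_iz_{i,L}\big|\le Kg$. Hence there is a constant $c_0\in(0,1)$ such that, for small $\tau$, we have $g\ge|\dot a|\ge1/(2B)$ until $R=B+c_0$.

This radius is reached at a time $t_0\le2Bc_0$. For small $\tau$,
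$$
\mathscr L(t_0)\le\Lambda+K\tau-\frac{c_0}{2B}\le\Lambda-\frac{c_0}{4B}.
$$
By (5) and (7), $\theta(t_0)$ satisfies case (a) with a larger constant that depends only on $B$ and the losses. It therefore suffices to treat case (a).

**Step 2: A lower bound on the speed.** We claim that $\|J_{i,l}^{-1}\|\le e^{2\beta_l}$ in a reversible network, and also in a standard network as long as $\max_l\beta_l\le1/2$.

In the reversible case, $(J_{i,l}-I)^2=0$. The inverse is then $2I-J_{i,l}$, whose norm is at most $1+\beta_l$. In the standard case, the inverse has norm at most $(1-\beta_l)^{-1}\le e^{2\beta_l}$.

At the times covered by the claim, (5) gives $|p_{i,0}|\ge e^{-2BR^2}|a|$. Moreover $\mathscr L\le\Lambda-1/B$, whereas the loss at $f=0$ is $\Lambda$. Thus $|f|\ge1/K$, and (6) gives $|a|\ge e^{-KR^2}$. Since $G\succeq I/2$,
$$
g^2\ge\|\dot H\|_F^2\ge\frac12\sum_ir_i^2|p_{i,0}|^2 .
$$
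We conclude that
$$
g\ge e^{-AR^2}|r| \tag{19}
$$
for a constant $A$, which we take to be at least $B^2+1$.

**Step 3: The per-sample identity.** Assumption 2.1 gives $|\sigma_M(u)-\Sigma_{i,l}u|\le\tau$ at $u=V_lP_lz_{i,l-1}$. Therefore
$$
\big|\langle p_{i,l},z_{i,l}\rangle-\langle p_{i,l-1},z_{i,l-1}\rangle\big|
=\big|\langle p_{i,l},\,z_{i,l}-J_{i,l}z_{i,l-1}\rangle\big|
\le\frac{\tau\rho_l}L|p_{i,l}| .
$$
Summing over $l$ gives $|f_i-\langle p_{i,0},h_i\rangle|\le\tau e^{KR^2}$.

Put $N_i=|h_i|^2$. From $\dot h_i=-\sum_jG_{ij}r_jp_{j,0}$, the bound $\|G-I\|\le\tau$ and (19), we obtain
$$
|\dot N_i+2r_if_i|\le\tau e^{KR^2}|r|\le\tau e^{K_3R^2}g \tag{20}
$$
for a fixed constant $K_3$. We also have $N_i\le B^2R^2$ and $|\dot N_i|\le2B^2Rg$.

**Step 4: Choice of constants.** Let $R_*\ge B$ be the bound of Lemma 7 for this $A$ and $R_0=B$. It depends on neither $\tau$ nor $L$. Put $\bar R=R_*+1$, and choose $\tau$ small enough that
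$$
\tau e^{K_3\bar R^2}\le1/\bar R .
$$

Consider any interval $[0,T]$ on which $R\le\bar R$ and, for a standard network, $\max_l\beta_l\le1/2$. On this interval, (20) gives $|\dot N_i+2r_if_i|\le g/\bar R$. This implies (13). It also implies
$$
|r_if_i|\le B^2Rg+g\le ARg .
$$
All hypotheses of Lemma 7 hold, so $R(T)\le R_*<\bar R$.

Next, (19) gives $\int_0^T|r|\le e^{A\bar R^2}\bar R$. By (7), every $\rho_l$ is then bounded on $[0,T]$ by a constant $\rho_*\ge B$ that is independent of $T$ and $L$. Choose $L_0\ge4B\rho_*^2$. For a standard network with $L\ge L_0$, this gives $\max_l\beta_l\le1/4$ on $[0,T]$.

The conditions defining the interval hold strictly at time zero, and we have shown that they continue to hold strictly on any such interval. By continuity they hold for all time.

**Step 5: Concluding.** We have $\int_0^\infty g\le R_*$, so $\theta(t)$ converges. By (3), (19) and (11),
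$$
\dot{\mathscr L}=-g^2\le-e^{-2AR_*^2}|r|^2\le-c\,\mathscr L .
$$
This proves the theorem. ∎

### C.3 Proof of Corollary 4

Let $b_i=\ell_i'(0)$, which is nonzero because $y_i\neq0$. Take $B$ at least as large as $3$, $4/|b|$ and the bound on $|\sigma'|$. Take $\tau$ from Theorem 3. We verify case (b) of Assumption 2.3.

By Theorem 9, all $\|U_l\|$ and $\|V_l\|$ are at most $3$, except with probability $2Le^{-n/2}$. Put $X_l=\sum_ib_iz_{i,l}$. Chebyshev's inequality for chi-squared variables gives $|a|\le3$, $|h_i|\le3$ and $|X_0|\ge|b|/2$, except with probability $K/n$.

Since $U_l$ is centered and independent of $V_l$ and $z_{i,l-1}$,
$$
\mathbb E|z_{i,l}|^2\le(1+2B^2/L^2)\,\mathbb E|z_{i,l-1}|^2+2/L^2 .
$$
Thus $\mathbb E|z_{i,l}|^2\le K$ for all $l$. For either choice of readout, $\mathbb E|f|^2\le K/n$. Hence $|f|\le\tau$, except with probability $K/(n\tau^2)$.

Finally, $\langle X_l-X_0,X_0/|X_0|\rangle$ is a martingale in $l$ whose increments have second moments at most $K/(nL^2)$. Its final value is therefore at most $|b|/4$ in absolute value, except with probability $K/n$. On the intersection of these events, $|X_L|\ge|b|/4\ge1/B$, and Theorem 3 applies. ∎

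## D Useful tools

**Theorem 8 (Hardy's inequality; Hardy et al., 1952, Theorem 327).** *If $\varphi$ is absolutely continuous on $[0,k]$ and $\varphi(0)=0$, then*
$$
\int_0^k\frac{\varphi(u)^2}{u^2}\,du\le4\int_0^k\varphi'(u)^2\,du .
$$

**Theorem 9 (Davidson & Szarek, 2001, Theorem II.13).** *If $W$ is an $n\times n$ matrix with i.i.d. $\mathsf N(0,1/n)$ entries, then for all $u\ge0$,*
$$
\mathbb P(\|W\|>2+u)\le e^{-nu^2/2}.
$$
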